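# Sampling a Hyperbolic Attractor from Any Smooth Curve

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Smale and Zhou [15] showed that an online kernel algorithm keeps its i.i.d. learning rate when the input distributions converge exponentially in the dual of a Hölder space. In their dynamical example, these distributions are the images of an initial measure $\gamma$ under a diffeomorphism with an Axiom A attractor. The limit is the Sinai–Ruelle–Bowen (SRB) measure. This paper asks which initial measures are admissible.

Section 5 of [15] records a question of Shub about smooth volume on a disc transversal to the stable manifolds. Such a disc has at least the unstable dimension, and standard methods now treat it [5, 7]. For a disc of lower dimension these methods do not apply, and convergence can fail.

We prove that for almost every smooth perturbation of any mixing Axiom A attractor, the dimension of the disc does not matter. Arc length on *every* smooth arc in the basin which is nowhere tangent to a stable manifold converges exponentially to the SRB measure. The exceptional perturbations do not depend on the arc. So the arc may be chosen with full knowledge of the dynamics, for instance inside a strong unstable leaf.

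More generally, we give a necessary and sufficient condition for exponential convergence among all smooth images of any fixed measure, which may be fractal. The results hold in every dimension and need no condition on the expansion rates. They do not decide the question for an individually specified diffeomorphism.

## 2 General Setting of Sampling by an Attractor

Let $M$ be a closed $C^\infty$ manifold embedded in $(-1,1)^D$, with $D>\dim M$. Distances are Euclidean. Let $S$ be a $C^\infty$ diffeomorphism of $M$ with a topologically mixing Axiom A attractor which is not a single point. Denote by $\pi$ the nearest point projection from a thin tubular neighborhood onto $M$.

"Almost every" refers to the following perturbation, in the spirit of prevalence [10]. Take a smooth $\theta\ge0$ supported in $[-1,1]^D$ whose integer translates sum to $1$. Let $\Theta_j$ be the set of functions $\theta(2^j\cdot-l)$, $l\in\mathbb Z^D$, whose supports meet $M$. Put

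$$V_\omega=\sum_{j\ge1}e^{-j^2}\sum_{\vartheta\in\Theta_j}\omega_\vartheta\,\vartheta,\qquad S_\omega=\pi\circ(S+V_\omega)\circ\pi. \tag{2.1}$$

The coordinates of the vectors $\omega_\vartheta\in\mathbb R^D$ are independent, with a common $C^\infty$ density supported in $[-\epsilon_0,\epsilon_0]$. Thus $\omega$ ranges over a compact product of intervals. It is drawn once, and the same map is then iterated.

We fix a small $\epsilon_0$. On $M$, all the $S_\omega$ are then diffeomorphisms, as $C^\infty$-close to $S$ as we wish. In particular, an almost sure property holds on a $C^\infty$-dense set of systems. Formula (2.1) also defines $S_\omega$ on the tubular neighborhood.

There are compact neighborhoods $X\subset\operatorname{int}X'$ of the attractor in $M$ such that $S_\omega(X')\subset\operatorname{int}X$ and $\bigcap_tS_\omega^t(X')$ is a mixing Axiom A attractor. Denote its basin by $X^*_\omega$ and its SRB measure by $\rho_\omega$. We use four classical facts. The constants in the first two are uniform in $\omega$.

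**(H1)** There is $\lambda>1$ such that along every orbit $x_t=S_\omega^tx$, $x\in X'$, there is an invariant splitting $T_{x_t}M=E^u_t\oplus E^s_t$, with angles bounded below and

$$\|DS_\omega^p|_{E^s_t}\|\le C\lambda^{-p},\qquad \|(DS_\omega^p|_{E^u_t})^{-1}\|\le C\lambda^{-p}.$$

The stable bundle $E^s$ is continuous on $X_\omega^*$. This is the usual consequence of invariant cone fields.

**(H2)** For each $p\ge1$ and all $\delta>0$, the set $\{x\in X:|S_\omega^px-x|\le\delta\}$ is covered by $C_p$ balls of radius $\delta$. This follows by compactness from the hyperbolicity of the periodic points.

**(H3)** There is $\alpha_0<1$ such that for $g,h\in C^1(M)$ with $h$ supported in $X'$,

$$\Big|\int (g\circ S_\omega^t)\,h\,d\mathrm{vol}-\int g\,d\rho_\omega\int h\,d\mathrm{vol}\Big|\le C\alpha_0^t\|g\|_{C^1}\|h\|_{C^1}.$$

See [17, Chapter 4] and [7]. Also, by the Gibbs property [3], balls of radius $r$ have $\rho_\omega$-measure at most $Cr^\sigma$ for some $\sigma>0$.

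**(H4)** For continuous $g$ and $\epsilon>0$, the set of $x\in X'$ with $|\frac1n\sum_{t=1}^ng(S_\omega^tx)-\int g\,d\rho_\omega|>\epsilon$ has volume exponentially small in $n$ [19].

Let $\widetilde E^s_t$ be the sum of $E^s_t$ and the normal space of $M$. Since $DS_\omega$ annihilates the normal space, the estimates of (H1) also hold for $\mathbb R^D=E^u_t\oplus\widetilde E^s_t$. Let $L\ge\max\{2,\lambda\}$ be a common Lipschitz constant of the maps $S_\omega$ on $M$. Write $\mathcal A\gamma=(S_\omega)_*\gamma$.

**Definition 1** ([15]). *Let $0<s\le1$. The sequence $\{\mathcal A^t\gamma\}$* **converges exponentially** *to $\rho_\omega$ if for some $C>0$ and $0<\alpha<1$,*

$$\|\mathcal A^t\gamma-\rho_\omega\|_{(C^s(M))^*}\le C\alpha^t,\qquad t\in\mathbb N. \tag{2.2}$$

## 3 Main Results on Convergence Rates

Convergence cannot be fast if too much of the initial mass travels together. The next condition excludes this.

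**Definition 2.** *A set $E\subset M$ is $(t,\eta)$-**small** if $\operatorname{diam}S_\omega^{t'}(E)\le\eta$ for $0\le t'\le t$. A probability measure $\gamma$ is $\kappa$-**diffuse** if there are $C,\eta>0$ such that $\gamma(E)\le Ce^{-\kappa t}$ for all $t$ and all $(t,\eta)$-small Borel sets $E$. It is* **diffuse** *if this holds for some $\kappa>0$.*

Note that $\gamma$ is $\kappa$-diffuse if and only if $\mathcal A\gamma$ is.

**Definition 3.** *Let $\nu$ be a compactly supported probability measure on $\mathbb R^k$. A* **smooth image** *of $\nu$ is a probability measure $\gamma=\varphi_*(h\nu)$, where $h\ge0$ is Lipschitz and $\varphi$ is a $C^\infty$ map from a neighborhood of $\operatorname{supp}\nu$ into $X_\omega^*$.*

Two examples are verified in Section 4.

**Example 1.** *Let $W\subset X_\omega^*$ be a compact $C^\infty$ disc of any dimension $k\ge1$, with $T_xW\not\subset E^s(x)$ for all $x\in W$. Every normalized smooth volume on $W$ is a diffuse smooth image of the uniform measure on the unit ball of $\mathbb R^k$.*

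**Example 2.** *Let $\nu$ be a probability measure on $[0,1]$ such that, for some $\sigma>0$, all intervals satisfy $\nu(I)\le C|I|^\sigma$. The Cantor measure is an instance. If $\varphi$ is a $C^\infty$ arc in $X_\omega^*$ with $\varphi'\notin E^s$ everywhere, then $\varphi_*\nu$ is diffuse.*

Here is the main result.

**Theorem 1.** *Let $\nu$ be a compactly supported probability measure on $\mathbb R^k$. For almost every $\omega$, the following statements are equivalent for every smooth image $\gamma$ of $\nu$ and every $0<s\le1$.*

*(1) The measure $\gamma$ is diffuse.*

*(2) The sequence $\{\mathcal A^t\gamma\}$ converges exponentially to $\rho_\omega$.*

**Remark 1.** The proof shows that for $\kappa$-diffuse $\gamma$, the rate $\alpha$ depends only on $\omega,\nu,s,\kappa$. The constant $C$ depends on $\gamma$ only through bounds for finitely many derivatives of $\varphi$ on a given neighborhood of $\operatorname{supp}\nu$, the Lipschitz norm of $h$, the constants in Definition 2, and the time taken by $\varphi(\operatorname{supp}\nu)$ to enter $X$.

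Example 1 gives the statement in Shub's question for discs of all dimensions.

**Corollary 1.** *For almost every $\omega$, the estimate (2.2) holds for every normalized smooth volume on every disc as in Example 1.*

Individual orbits also have the right statistics.

**Theorem 2.** *Let $\nu$ be as in Theorem 1. For almost every $\omega$, every diffuse smooth image $\gamma$ of $\nu$, every $g\in C(M)$ and every $\epsilon>0$, the quantity*

$$\gamma\Big\{x:\Big|\frac1n\sum_{t=1}^ng(S_\omega^tx)-\int g\,d\rho_\omega\Big|>\epsilon\Big\}$$

*decays exponentially in $n$. Hence the orbit of $\gamma$-almost every point equidistributes to $\rho_\omega$.*

For multiplication by an integer or a Pisot number modulo $1$, Hochman and Shmerkin [9] proved pointwise equidistribution for smooth images of suitably structured fractal measures. Theorem 2 needs no such structure, but it concerns almost every map.

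### 3.1 Learning rates

Suppose $\gamma$ is supported in $X$. Let the samples $(x_t,y_t)$ be independent, with $x_t$ distributed according to $\mathcal A^t\gamma$. The outputs are uniformly bounded, and their conditional distribution at $x$ is independent of $t$, with mean $f_\rho(x)$.

Let $K$ be a Mercer kernel on $X$ satisfying the kernel condition of [15, Definition 2] for some $0<s\le1$. Assume that $f_\rho$ lies in the range of the $r$-th power of its integral operator on $L^2(\rho_\omega)$, where $\frac12<r\le\frac32$. Set $f_1=0$ and

$$f_{t+1}=f_t-t^{-\frac{2r}{2r+1}}\Big((f_t(x_t)-y_t)K_{x_t}+t^{-\frac1{2r+1}}f_t\Big).$$

Corollary 1 of [15] derives the following rate from (2.2). So Theorem 1 gives:

**Corollary 2.** *Fix $\nu$. For almost every $\omega$ and every diffuse smooth image $\gamma$ of $\nu$ supported in $X$,*

$$\mathbb E\|f_{t+1}-f_\rho\|_K=O\big(t^{-\frac{2r-1}{4r+2}}\big).$$

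Thus a one-parameter family of initial conditions suffices, however many unstable directions there are.

### 3.2 Strong unstable discs

Suppose the unstable bundle of the attractor has a dominated splitting $E^c\oplus E^{uu}$. It persists for small $\epsilon_0$. The local strong unstable discs of a fixed radius are $C^\infty$, with uniform bounds in each $C^r$ [8]. Theorem 1 and Remark 1 yield:

**Corollary 3.** *For almost every $\omega$ and each $0<s\le1$, the estimate (2.2) holds with the same $C$ and $\alpha$ for the normalized volumes on all these discs.*

The closest earlier work concerns this case. Gogolev, Maimon and Kolmogorov [6, Section 1.4.1] observed such convergence numerically on $\mathbb T^3$. They note that it is a key hypothesis in Dolgopyat's limit theorems [5], and that it is hard to verify.

Limits of time averages of these measures are the Gibbs $u$-states of Pesin and Sinai [13]. Rigidity theorems for them, under non-integrability hypotheses, are due to Katz [11], to Alvarez, Leguil, Obata and Santiago [1], and to Brown, Eskin, Filip and Rodriguez Hertz [4]. Those theorems apply to individual systems, but they describe invariant measures and give no rate. Our proof does not use them.

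### 3.3 Main difficulty in the low dimensional case

An arc has no thickness in the remaining unstable directions. We shall show that giving it a small thickness hardly changes the statistics of its orbits, although it changes the individual orbits completely.

A *test function of length $n$* is a smooth function $G$ on $(\mathbb R^D)^{n+1}$, bounded together with each of its derivatives. Let $\|G\|_m$ be the largest supremum norm of its partial derivatives of orders $0,\dots,m$. Fix a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^D$. For $a>0$ and large $n$, put

$$G_\omega(x)=G(x,S_\omega x,\dots,S_\omega^nx),\qquad \Delta_\omega G(x)=G_\omega(x)-\int G_\omega(x+e^{-an}v)\psi(v)\,dv.$$

The following comparison is proved in Section 6.

**Proposition 1.** *Fix $\nu$ and, for each $n$, a set $\mathcal G_n$ of $e^{O(n)}$ test functions of length $n$. For $a,\kappa\in(0,1]$ there are $m\in\mathbb N$ and $\alpha<1$ such that the following holds for almost every $\omega$. If $\gamma=\varphi_*(h\nu)$ is a $2\kappa$-diffuse smooth image with $\varphi(\operatorname{supp}\nu)\subset S_\omega(X)$, then for all large $n$,*

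$$\Big|\int\Delta_\omega G\,d\gamma\Big|\le\alpha^n\|G\|_m,\qquad G\in\mathcal G_n. \tag{3.1}$$

To handle all $\varphi$ at once, we need failure probabilities $e^{-Bn}$ with $B$ large. We obtain them by showing that the parameters $\omega$ can steer $m$ orbits separately, where $m$ is large. Integration by parts then makes the mixed moments of $\Delta_\omega G$ negligible. The resulting exponent $B$ is of order $m/\log m$, while the cost of approximating all smooth maps is only a power of $\log m$.

Several ingredients have known sources. Perturbing many orbits at once to prove a generic statement is a method of Tsujii [16]. The integration by parts is the finite dimensional form of Malliavin's [12]. The moment inequality is the classical one for multiplicative systems; compare [2]. The elimination in Subsection 5.3 resembles the decoding of expander codes [14]. Replacing smooth maps by polynomials at small scales follows Yomdin [18].

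## 4 Diffuse Measures

The results of this section hold for every $\omega$.

**Lemma 1.** *There are $\kappa_0,\eta_0>0$ with the following properties.*

*(a) If $E\subset X$ is $(2t,\eta_0)$-small, then $\operatorname{diam}S_\omega^t(E)\le Ce^{-\kappa_0t}$.*

*(b) Let $\varphi:[0,1]\to X_\omega^*$ be $C^2$, with $\varphi'\notin E^s$ everywhere. There are $C,\eta>0$ such that the preimage of every $(t,\eta)$-small set is covered by $C$ intervals of length $e^{-\kappa_0t}$.*

*Proof.* For $x,y\in X$, split $d_t=S_\omega^ty-S_\omega^tx$ as $d_t^u+d_t^s\in E^u_t\oplus\widetilde E_t^s$ along the orbit of $x$. Put $|d_t|_*=\max\{|d_t^u|,|d_t^s|\}$. By (H1) and Taylor's formula, there are an integer $p_0$ and $\eta_0>0$ such that $|d_t|\le\eta_0$ implies

$$|d^u_{t+p_0}|\ge3|d^u_t|-|d_t|_*,\qquad |d^s_{t+p_0}|\le\tfrac12|d_t|_*.$$

Call $t$ expanding if $|d_t^u|\ge|d_t^s|$. If $t$ is expanding, so is $t+p_0$, and $|d_{t+p_0}|_*\ge2|d_t|_*$. If $t+p_0$ is not expanding, neither is $t$, and $|d_{t+p_0}|_*\le\frac12|d_t|_*$. Iterating forward from an expanding time, or backward from a nonexpanding one, proves (a) with $\kappa_0=(\log2)/p_0$.

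For (b), replace $\varphi$ by a fixed iterate. We may then assume that it lies in $X$ and that the unstable component of $\varphi'$ is at least twice as long as the stable one. For $x=\varphi(u)$ and $y=\varphi(u')$ with $|u-u'|$ below a fixed threshold, time $0$ is expanding and $|d_0|_*\ge c|u-u'|$. If both points lie in a $(t,\eta_0)$-small set, it follows that $|u-u'|\le Ce^{-\kappa_0t}$. □

Part (b) verifies Example 2. For Example 1, cover the parameter ball by finitely many pieces, on each of which one partial derivative of $\varphi$ stays away from $E^s$. Part (b) holds uniformly on the segments in that direction. Fubini's theorem then shows that the measure is $\kappa_0$-diffuse.

### 4.1 Necessity of the condition

*Proof that (2) implies (1) in Theorem 1.* We may assume that $\gamma$ is supported in $X$. Let $E\subset X$ be $(2t,\eta_0)$-small. By Lemma 1(a), $S_\omega^t(E)$ lies in a ball of radius $r=\max\{Ce^{-\kappa_0t},\alpha^{t/2}\}$. Test (2.2) against a cutoff equal to $1$ on this ball and supported in its double. By (H3),

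$$\gamma(E)\le Cr^\sigma+C\alpha^tr^{-s}$$

for large $t$. Both terms decay exponentially. □

This argument applies to any measure with compact support in the basin. It shows that absolute continuity alone, as in [15, Example 2], is not enough: a density proportional to $1/(u\log^2u)$ near an endpoint of an unstable arc is not diffuse.

### 4.2 Sharpness of the hypotheses

Let $A$ be a hyperbolic automorphism of $\mathbb T^2$, and take $S=A\times A^N$ on $\mathbb T^4$. An unstable arc in $\mathbb T^2\times\{0\}$ never leaves that torus. So "almost every" cannot be replaced by "every".

If $N>r\ge2$, this torus is $r$-normally hyperbolic. By [8], every nearby smooth diffeomorphism has an invariant $C^r$ torus which is $C^1$-close to it. This torus contains $C^r$ arcs nowhere tangent to $E^s$. Their images cannot converge to the SRB measure, which has full support. So no finite smoothness of the disc suffices in Corollary 1 for all attractors.

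Finally, $\nu$ must be fixed before $\omega$. Indeed, the other Gibbs states of $S_\omega$ are diffuse and invariant.

## 5 Orbits Steered by the Parameters

Fix $a,\kappa\in(0,1]$ and an integer $Q\ge2$. Set $m=2^{Q-1}$ and

$$T=\Big\lfloor\frac{an}{18\log L}\Big\rfloor,\qquad R=L^{2T},\qquad \ell=\Big\lfloor\frac{T\log\lambda}{4Q\log L}\Big\rfloor,$$

$$q=\frac{\kappa}{24D\log L},\qquad J=\lfloor e^{\kappa q\ell/16}\rfloor,\qquad j=2\lceil n^{1/3}\rceil,\qquad\delta=2^{-j/2}.$$

Then

$$R^9\le e^{an},\qquad L^{2\ell Q}\le\lambda^{T/2},\qquad J\le R. \tag{5.1}$$

The numbers $T$ and $\ell$ grow linearly in $n$, whereas $1/\delta$, $e^{j^2}$ and $|\Theta_j|$ are $e^{o(n)}$.

In this section and in Subsection 6.1, $n$ is large. Constants and lower bounds on $n$ may depend on $a,\kappa,Q$. They do not depend on $\omega$, or on the points, measures and test functions considered.

### 5.1 The adjoint equation along one orbit

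**Lemma 2.** *Let $z_{t+1}=S_\omega z_t$ and $y_t=\pi z_t$, with $y_0\in X'$. Suppose $\xi_0,\dots,\xi_n\in\mathbb R^D$ satisfy*

$$|\xi_t-DS_\omega(z_t)^\top\xi_{t+1}|\le1\quad(0\le t<n),\qquad|\xi_n|\le1. \tag{5.2}$$

*Put $\zeta_t=D\pi(Sy_t+V_\omega(y_t))^\top\xi_{t+1}$. There is $C_1$, depending only on the family (2.1), such that for $0\le t\le t'<n$,*

$$|\zeta_{t'}|\le C_1(\lambda^{t-t'}|\zeta_t|+1),\qquad \max_{0\le p\le n}|\xi_p|\le C_1L^t(|\zeta_t|+1). \tag{5.3}$$

*Proof.* For $1\le t\le t'\le n$ and $e\in\mathbb R^D$, telescoping (5.2) gives

$$\big|\langle\xi_t,e\rangle-\langle\xi_{t'},DS_\omega^{t'-t}(z_t)e\rangle\big|\le\sum_{p=0}^{t'-t-1}|DS_\omega^p(z_t)e|.$$

Taking $t'=n$ shows that the restriction of each $\xi_t$, $t\ge1$, to $\widetilde E^s_t$ has norm at most $C$. Next take $e\in E^u_t$ with $|DS_\omega^{t'-t}e|=1$. This bounds the restriction of $\xi_{t'}$ to $E^u_{t'}$. Since the angles are bounded below,

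$$|\xi_{t'}|\le C(\lambda^{t-t'}|\xi_t|+1).$$

The derivative of $\pi$ maps onto the tangent space of $M$ with a bounded right inverse, and the normal part of $\xi_{t+1}$ is bounded. Therefore $|\zeta_t|\le C|\xi_{t+1}|$ and $|\xi_{t+1}|\le C(|\zeta_t|+1)$. This proves the first inequality of (5.3), and the second for indices $p>t$. For $p\le t$, use $|\xi_p|\le L|\xi_{p+1}|+1$ when $p\ge1$, and $|\xi_0|\le C|\xi_1|+1$. □

Fix an integer $P\ge1$ with $C_1\sum_{p>P}\lambda^{-p}\le\frac12$.

### 5.2 Separation of sample orbits

Let $\mathbf x=(x^1,\dots,x^J)\in X^J$. Put

$$\Pi=\{x\in X:|S_\omega^px-x|\le\delta\text{ for some }1\le p\le P\}.$$

For a set $B$ of indices, let $F(B)$ be the union of $\Pi$ and the closed $\delta$-balls centered at the points $S_\omega^tx^i$, for $i\in B$ and $0\le t\le T$.

**Definition 4.** *An index $i\in A$ is* **exposed in** *$A$ if $S_\omega^tx^i\notin F(A\setminus\{i\})$ for some $0\le t\le\ell$. The sample $\mathbf x$ is* **good** *for $\omega$ if every $A\subset\{1,\dots,J\}$ with $|A|\le m$ has at least $|A|/2$ exposed members. A probability measure $\mu$ on $X$ is* **spread** *for $\omega$ if every $(\ell,1/n)$-small Borel set has measure at most $e^{-\kappa\ell}$.*

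Goodness is an open condition on $(\omega,\mathbf x)$.

**Lemma 3.** *If $\mu$ is spread for $\omega$, then $\mathbf x$ is good with $\mu^J$-probability at least $1-4/J$.*

*Proof.* Let $b=\lfloor\log(1/\delta)/(2\log L)\rfloor$. Call the multiples of $b$ in $[0,\ell]$ checkpoints. Their number $N_0$ satisfies $N_0=O(n^{2/3})$ and $\delta^{-N_0}\le L^{3\ell}$.

Fix the points indexed by a set $B$ with $|B|\le m$. Let $E(B)$ be the set of $x\in X$ whose orbit lies in $F(B)$ at all but at most $2qN_0$ checkpoints. We claim that

$$\mu(E(B))\le e^{-\kappa\ell/2}. \tag{5.4}$$

By (H2), $F(B)$ is covered by $n^2$ balls of radius $\delta$. All of $X$ is covered by $\delta^{-D}$ such balls. For $x\in E(B)$, record the exceptional checkpoints. At each checkpoint, also record a ball from the appropriate cover which contains the orbit. The number of records is at most

$$(2n^2)^{N_0}\delta^{-2qDN_0}\le e^{o(n)}L^{6qD\ell}=e^{o(n)}e^{\kappa\ell/4}\le e^{\kappa\ell/2}.$$

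Points with the same record stay within $2\delta L^b\le2\sqrt\delta\le1/n$ of each other up to time $\ell$. Since $\mu$ is spread, (5.4) follows.

Now suppose that $|A|\le m$ and more than half of the members of $A$ are not exposed. Consider such a member $i$. For every checkpoint at which its orbit is outside $\Pi$, choose a witness $i'\in A\setminus\{i\}$ one of whose $\delta$-balls contains it.

Select a random subset $A'\subset A$ by including each index independently with probability $q$. By Markov's inequality, with probability at least $\frac12$, at most $2qN_0$ checkpoints of $i$ have their witness in $A'$. This event is independent of $\{i\in A'\}$. Let $A''$ be the set of nonexposed indices for which both events occur. Its expected size is at least $q|A|/4$. Since $A\setminus A'\subset A\setminus A''$, there is therefore a set $A''\subset A$ with

$$|A''|\ge q|A|/4,\qquad x^i\in E(A\setminus A'')\quad\text{for all }i\in A''.$$

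For fixed $A$ and $A''$, condition on the points indexed by $A\setminus A''$. By independence and (5.4), this event has probability at most $e^{-\kappa q\ell|A|/8}\le J^{-2|A|}$. Summing over $A$ and $A''$ gives at most $\sum_{d\ge1}(2/J)^d\le4/J$. □

### 5.3 Simultaneous control of the orbits

We vary only the parameters of level $j$. Denote them by $w=(\omega_\vartheta)_{\vartheta\in\Theta_j}$, freeze the others, and write $S_w$ for $S_\omega$.

Fix $\mathbf x$ and a set $A$ with $1\le|A|\le m$. Treat $w$ and the points $z^i_t\in\mathbb R^D$ near $M$, for $i\in A$ and $0\le t\le n$, as independent variables $Z=(w,z)$. Their total dimension is at most $R$. Define

$$\mathcal F(Z)=\Big((z^i_0-x^i)_{i\in A},\ (z^i_{t+1}-S_wz^i_t)_{i\in A,\,0\le t<n}\Big).$$

The equation $\mathcal F(Z)=(v,0)$ says that $z^i$ is the orbit of $x^i+v^i$.

**Lemma 4.** *Suppose $\mathbf x$ is good for $w^\circ$. Let $w$ be a parameter with $|w-w^\circ|_\infty\le3/R$, and let $\mathcal F(Z)=(v,0)$ with all $|v^i|\le1/R$. Then*

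$$|D\mathcal F(Z)^\top\xi|\ge|\xi|/R\qquad\text{for all }\xi.$$

*Proof.* Assume $|D\mathcal F(Z)^\top\xi|\le1$. We show that $|\xi|\le R$.

The components corresponding to $z^i$ give (5.2) for each orbit. Use the notation $y^i_t,\zeta^i_t$ of Lemma 2. The component corresponding to $\omega_\vartheta$ is $-e^{-j^2}\sum_{i,t}\vartheta(y^i_t)\zeta^i_t$. So whenever $f$ is a sum of distinct members of $\Theta_j$,

$$\Big|\sum_{i\in A}\sum_{t<n}f(y^i_t)\zeta^i_t\Big|\le|\Theta_j|e^{j^2}=e^{o(n)}. \tag{5.5}$$

Put $\Xi^i=\max_t|\xi^i_t|$ and $\Xi=\max_i\Xi^i$.

Let $B\subset A$, and let $i$ be exposed in $B$ for $w^\circ$, at a time $t\le\ell$. Up to time $T$, the orbits $y^{i'}$ differ from the $S_{w^\circ}$-orbits of the points $x^{i'}$ by at most $CL^T/R\le\delta/4$. Also $\ell+P\le T$. Hence $y_t^i$ is more than $\delta/2$ away from each of the points

$$y^i_{t+p}\quad(1\le p\le P),\qquad y^{i'}_{t'}\quad(i'\in B\setminus\{i\},\ t'\le T).$$

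Consider the closed ball of radius $r=\delta/(4L^P)$ about $y_t^i$. If $y^i_{t'}$ lies in it, then $|y^i_{t'+p}-y^i_t|>\delta/2-L^Pr\ge r$ for $1\le p\le P$. So visits of orbit $i$ to this ball are more than $P$ steps apart.

Next consider the concentric balls of radii $dr/(\ell+2)$, for $d=1,\dots,\ell+2$. The first entrance times of orbit $i$ are monotone in $d$ and lie in $\{0,\dots,\ell\}$. Thus two consecutive balls have the same first entrance time $t_*$. Let $f$ be the sum of the members of $\Theta_j$ whose supports meet the smaller ball. These supports have diameter $O(\delta^2)<r/(\ell+2)$. So on $M$ we have $0\le f\le1$, with $f=1$ on the smaller ball and $f=0$ outside the larger.

Use this $f$ in (5.5). Orbit $i$ contributes $\zeta^i_{t_*}$, together with terms at times later than $t_*+P$. By (5.3) and the choice of $P$, its contribution has norm at least $\frac12|\zeta^i_{t_*}|-C_1n$.

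Any other orbit in $B$ contributes only after time $T$. By (5.3), its contribution is at most $Cn(\lambda^{-T}\Xi+1)$. An orbit $i'\in A\setminus B$ contributes at most $Cn\Xi^{i'}$. These bounds estimate $|\zeta^i_{t_*}|$. Applying the second inequality of (5.3), and absorbing a factor $e^{o(n)}$ into $L^\ell$, we obtain

$$\Xi^i\le L^{2\ell}\max\Big\{\lambda^{-T}\Xi+1,\ \max_{i'\in A\setminus B}\Xi^{i'}\Big\}. \tag{5.6}$$

The inner maximum is $0$ when $B=A$.

Start with $B=A$, remove all its exposed members, and repeat. Each round removes at least half of what remains, so nothing is left after $Q$ rounds. By (5.6) and (5.1),

$$\Xi\le L^{2\ell Q}(\lambda^{-T}\Xi+1)\le\lambda^{-T/2}\Xi+\lambda^{T/2}.$$

Hence $\Xi\le2\lambda^{T/2}$, and $|\xi|\le\sqrt{m(n+1)}\,\Xi\le R$. □

### 5.4 Integration by parts

Keep $\mathbf x$ and the parameters of the other levels fixed. Let $p(w)$ be the product density of $w$, and let $\mathcal W$ be the set of parameters $w$ for which $\mathbf x$ is good.

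Convolve the indicator of the $1/R$-neighborhood of $\mathcal W$, in the supremum norm, with a product mollifier of radius $1/R$. This gives a smooth function $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal W$. It is supported within distance $3/R$ of $\mathcal W$, and $|\partial^\beta\chi|\le CR^{|\beta|}$ for $|\beta|\le m$. The same $\chi$ serves for all sets $A$.

**Lemma 5.** *If $\|G\|_m\le1$ and $|A|\le m$, then*

$$\Big|\int\chi(w)p(w)\prod_{i\in A}\Delta_\omega G(x^i)\,dw\Big|\le CR^{-|A|}. \tag{5.7}$$

*Proof.* We may assume $A$ is nonempty. Put

$$H(v)=\int\chi(w)p(w)\prod_{i\in A}G_\omega(x^i+v^i)\,dw.$$

The integral in (5.7) is an average of mixed differences of $H$, with one increment of length at most $e^{-an}\le R^{-9}$ in each variable $v^i$. So it suffices to prove

$$|\partial^\beta H(v)|\le CR^{8|\beta|}\qquad(|\beta|\le m,\ |v^i|\le1/R). \tag{5.8}$$

The change of variables $Z\mapsto(w,\mathcal F(Z))$ is triangular with unit diagonal, so it preserves volume. The image of $\Phi(Z)\,dZ$ under $\mathcal F$ therefore has density

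$$\mathcal T\Phi(y)=\int\Phi(w,z(w,y))\,dw,$$

where $z(w,y)$ solves $\mathcal F(w,z)=y$. In particular $H(v)=\mathcal T\Phi_0(v,0)$, where $\Phi_0=\chi p\prod_{i\in A}G(z^i)$.

Consider the compact set of $Z$ with $w\in\operatorname{supp}(\chi p)$ and $\mathcal F(Z)=(v,0)$. All the bounds below are taken on this set. By Lemma 4, the matrix $\Gamma=D\mathcal F\,D\mathcal F^\top$ satisfies $\|\Gamma^{-1}\|\le R^2$ there, and it is invertible nearby. For a coordinate vector $e$ in the target of $\mathcal F$, define

$$Y_e=D\mathcal F^\top\Gamma^{-1}e,\qquad\text{so that}\qquad D\mathcal F\,Y_e=e.$$

Let $\Phi$ be smooth and vanish for $w\notin\operatorname{supp}(\chi p)$. For smooth $g$ supported near $(v,0)$,

$$\int(\partial_eg)(\mathcal F)\,\Phi\,dZ=\int Y_e\cdot\nabla(g\circ\mathcal F)\,\Phi\,dZ=-\int g(\mathcal F)\operatorname{div}(\Phi Y_e)\,dZ.$$

Thus $\partial_e\mathcal T\Phi=\mathcal T\operatorname{div}(\Phi Y_e)$ near $(v,0)$. Each derivative of $H$ of order $d$ is consequently $\mathcal T\Phi_d(v,0)$, where $\Phi_{d+1}=\operatorname{div}(\Phi_dY_{e_d})$ for suitable coordinate vectors $e_d$.

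The partial derivatives of the components of $\mathcal F$ of orders $1,\dots,m+1$ are bounded by $C$. All dimensions are at most $R$. So for $|\beta|\le m$ we obtain in turn

$$\|\partial^\beta D\mathcal F\|\le CR,\qquad\|\partial^\beta\Gamma\|\le CR^2,$$

$$\|\partial^\beta\Gamma^{-1}\|\le CR^{2+4|\beta|},\qquad|\partial^\beta Y_e|\le CR^{3+4|\beta|}.$$

Put $p^*=\sum_{|\beta|\le m}R^{-|\beta|}|\partial^\beta p|$. Since $p$ is a product density, each $\partial^\beta p$ has bounded $L^1$ norm. There are at most $R^d$ multi-indices of order $d$, so $\int p^*\le C$. Finally, Leibniz's rule gives by induction

$$|\partial^\beta\Phi_d|\le CR^{8d+4|\beta|}p^*(w),\qquad d+|\beta|\le m.$$

Indeed, each step costs $R^3$ for the vector field, $R^4$ for the extra derivative, and $R$ for the number of terms in the divergence. Integration in $w$ proves (5.8). □

## 6 Error Analysis for Singular Initial Measures

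### 6.1 The error for one measure

**Proposition 2.** *Fix a probability measure $\mu$ on $X$ and a test function $G$ of length $n$. Outside an event of probability at most $CJ^{-m/4}$, if $\mu$ is spread for $\omega$, then*

$$\Big|\int\Delta_\omega G\,d\mu\Big|\le9J^{-1/4}\|G\|_m.$$

*Proof.* Assume $\|G\|_m=1$. Given $\mathbf x$, put $u_i=\frac12\Delta_\omega G(x^i)\in[-1,1]$. Let $\sigma_i$ be auxiliary independent signs with means $u_i$. Since $m$ is even, Jensen's inequality gives

$$\Big(\sum_{i=1}^Ju_i\Big)^m\le\mathbb E_\sigma\Big(\sum_{i=1}^J\sigma_i\Big)^m=\sum_{|A|\le m}c_A\prod_{i\in A}u_i.$$

Here $c_A$ counts the words of length $m$ in $\{1,\dots,J\}$ in which exactly the letters of $A$ occur an odd number of times. Such a word has at most $(m-|A|)/2$ other distinct letters, so $c_A\le CJ^{(m-|A|)/2}$. Lemma 5 and $J\le R$ yield

$$\int\chi p\,\Big(\sum_iu_i\Big)^mdw\le C\sum_{d=0}^mJ^dJ^{(m-d)/2}R^{-d}\le CJ^{m/2}. \tag{6.1}$$

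Define

$$U(\omega)=\int\mathbf 1_{\{\mathbf x\text{ good for }\omega\}}\Big|\frac1J\sum_{i=1}^J\Delta_\omega G(x^i)\Big|\,d\mu^J(\mathbf x).$$

The indicator is at most $\chi$. Jensen's inequality, Fubini's theorem and (6.1) show that $\mathbb EU^m\le CJ^{-m/2}$. So $U\le J^{-1/4}$ outside an event of probability $CJ^{-m/4}$. If $\mu$ is spread, Lemma 3 gives $|\int\Delta_\omega G\,d\mu|\le U+8/J$. □

### 6.2 The error for all smooth images

*Proof of Proposition 1.* The *first step* is to list finitely many model measures, independently of $\omega$.

Partition $\mathbb R^k$ into cubes $I$ of side $\epsilon=e^{-\kappa\ell/(2k+2)}$. There are $O(\epsilon^{-k})$ cubes with $\nu(I)>0$. For each of them, let $\nu_I$ be the normalized restriction of $\nu$, and fix a point $u_I\in I\cap\operatorname{supp}\nu$.

In this step, $c$, $C_2$ and $C_3$ denote positive constants independent of $Q$. For large $n$ we have $\ell\ge cn/Q$. So there is an integer $r\le C_2Q$, independent of $n$, such that

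$$\epsilon^r\le\tau:=(eL)^{-2n}.$$

Consider the $\mathbb R^D$-valued polynomials $\mathfrak p$ in $u-u_I$ of degree less than $r$ whose coefficients have coordinates in $\tau\mathbb Z\cap[-e^n,e^n]$. The *models* are those measures $(\pi\circ\mathfrak p)_*\nu_I$ which are defined and supported in $X$.

For large $n$, the number of pairs consisting of a model and a member of $\mathcal G_n$ is at most $\exp(C_3nQ^k)$. On the other hand,

$$J^{m/4}\ge\exp(cn2^Q/Q).$$

Fix $Q$ so large that $c2^Q/Q>C_3Q^k+1$. By the Borel–Cantelli lemma, for almost every $\omega$ the conclusion of Proposition 2 holds for all these pairs once $n$ is large. Fix such an $\omega$.

The *second step* is to cut a given $\gamma=\varphi_*(h\nu)$ into pieces. Constants may now depend on $Q$ and on the bounds listed in Remark 1.

Let $h_I$ be the infimum of $h$ on $I\cap\operatorname{supp}\nu$. Retain the cubes with $h_I\nu(I)\ge\epsilon^{k+1}=e^{-\kappa\ell/2}$. Since $h$ is Lipschitz,

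$$\gamma=\sum_{I\text{ retained}}h_I\nu(I)\,\varphi_*\nu_I+\gamma',\qquad \gamma'\ge0,\quad\gamma'(M)\le C\epsilon. \tag{6.2}$$

In particular, $\varphi_*\nu_I\le e^{\kappa\ell/2}\gamma$ for each retained cube.

The *last step* is to compare each piece with a model. Rounding the Taylor coefficients of $\varphi$ at $u_I$ gives, for large $n$, a listed polynomial with $|\varphi-\mathfrak p|\le C\tau$ on $I$. Since $S_\omega(X)$ is a compact subset of $\operatorname{int}X$, the measure $\mu=(\pi\circ\mathfrak p)_*\nu_I$ is a model.

The orbits of $\varphi(u)$ and $\pi\mathfrak p(u)$ stay within $CL^n\tau\le e^{-n}$ of each other up to time $n$. The same holds after both starting points are translated by $e^{-an}v$, with $|v|\le1$. Hence

$$\Big|\int\Delta_\omega G\,d(\varphi_*\nu_I-\mu)\Big|\le Cne^{-n}\|G\|_m. \tag{6.3}$$

If $E$ is $(\ell,1/n)$-small, then the closure of $\{\varphi(u):u\in I,\ \pi\mathfrak p(u)\in E\}$ is $(\ell,2/n)$-small. Since $\gamma$ is $2\kappa$-diffuse, for large $n$ we get

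$$\mu(E)\le e^{\kappa\ell/2}Ce^{-2\kappa\ell}\le e^{-\kappa\ell}.$$

So $\mu$ is spread. Proposition 2, (6.2) and (6.3) give

$$\Big|\int\Delta_\omega G\,d\gamma\Big|\le\big(C\epsilon+Cne^{-n}+9J^{-1/4}\big)\|G\|_m.$$

Each term decays exponentially, at a rate independent of $\gamma$. This proves (3.1). □

### 6.3 Proof of the convergence rates

Let $\mathcal G_n$ consist of two kinds of test functions. The first are the real and imaginary parts of $e^{il\cdot z_n}$, for $l\in\mathbb Z^D$ with $|l|\le e^n$.

For the second kind, take a countable set of real trigonometric polynomials $g$ which is dense in $C(M)$. For rational $c$ and rational $\epsilon>0$, choose a smooth $\Psi:\mathbb R\to[0,1]$ which vanishes on $[c-\epsilon,c+\epsilon]$ and equals $1$ outside $[c-2\epsilon,c+2\epsilon]$. Enumerate the pairs $(g,\Psi)$. For the first $n$ pairs, include in $\mathcal G_n$ the function

$$G(z_0,\dots,z_n)=\Psi\Big(\frac1n\sum_{t=1}^ng(z_t)\Big). \tag{6.4}$$

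Fix an $\omega$ for which Proposition 1 holds for all rational $a,\kappa\in(0,1]$. Let $\gamma$ be a diffuse smooth image of $\nu$. Replacing $\gamma$ by a fixed iterate does not affect either conclusion. So we may assume that $\varphi(\operatorname{supp}\nu)\subset S_\omega(X)$ and that $\gamma$ is $2\kappa$-diffuse, with $\kappa\in(0,1]$ rational.

Let $\gamma_n$ be the law of $\pi(x+e^{-an}v)$, where $x$ has law $\gamma$ and $v$ is independent with density $\psi$. For large $n$ it is supported in $X'$. Integration along the fibers of $\pi$ shows that its density has $C^1$ norm at most $Ce^{(D+1)an}$. Our test functions do not depend on $z_0$, and $S_\omega=S_\omega\circ\pi$. Therefore

$$\int G_\omega\,d\gamma=\int G_\omega\,d\gamma_n+\int\Delta_\omega G\,d\gamma. \tag{6.5}$$

*Proof of Theorem 1.* Necessity was proved in Subsection 4.1. For sufficiency, choose a rational $a\in(0,1]$ with $\alpha_0e^{(D+1)a}<1$. Apply (H3) to the first term on the right of (6.5), and Proposition 1 to the second. For some $\alpha_1\in[1/e,1)$ we obtain

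$$\Big|\int e^{il\cdot x}\,d(\mathcal A^n\gamma-\rho_\omega)(x)\Big|\le C\alpha_1^n(1+|l|)^m.$$

This is proved for large $n$ and $|l|\le e^n$. In the remaining cases it is trivial after enlarging $C$. Summing Fourier series gives the bound $C\alpha_1^n\|g\|_{C^{m+D+1}}$ for every smooth $2\pi$-periodic $g$.

Now let $g\in C^s(M)$. Extend it to a periodic function with comparable Hölder norm, and mollify at a scale $\epsilon\le1$. Then

$$\Big|\int g\,d(\mathcal A^n\gamma-\rho_\omega)\Big|\le C\big(\epsilon^s+\alpha_1^n\epsilon^{-(m+D+1)}\big)\|g\|_{C^s(M)}.$$

The choice $\epsilon=\alpha_1^{n/(m+D+2)}$ proves (2.2) with $\alpha=\alpha_1^{s/(m+D+2)}$. □

*Proof of Theorem 2.* By uniform approximation, it suffices to consider $g$ in our countable set and rational $\epsilon$. Choose a rational $c$ within $\epsilon/2$ of $\int g\,d\rho_\omega$, and take the corresponding function (6.4). For each $m$, its norm $\|G\|_m$ is bounded independently of $n$.

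The function $G_\omega$ vanishes where the time average of $g$ is within $\epsilon/2$ of $\int g\,d\rho_\omega$. By (H4), there is $b>0$, independent of $a$, such that

$$\int G_\omega\,d\gamma_n\le Ce^{(D+1)an}e^{-bn}.$$

Choose a rational $a\in(0,1]$ with $(D+1)a<b$. Then (6.5) and Proposition 1 show that $\int G_\omega\,d\gamma$ decays exponentially. Since $G_\omega=1$ wherever the deviation exceeds $3\epsilon$, and $\epsilon$ is arbitrary, the first assertion follows. The second follows from the Borel–Cantelli lemma, applied to countably many $g$ and $\epsilon$. □
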